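# Outlier-Robust Polynomial Regression with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of making degree-$t$ polynomial regression on $d$-dimensional Gaussian inputs resilient to a fraction of outliers that does not depend on $t$: the exponent of $d$ grows from $t$ to $t^2$.

Given a training set in which any fraction $\eta<1/2$ of the examples and labels has been replaced by an adversary, our algorithm runs in time $(dt)^{O(t^2)}$. In the realizable case it recovers the polynomial, with polylogarithmic dependence on the precision. It also handles noisy labels, and it returns a short list when most of the data is corrupted. We show that statistical query algorithms need complexity $d^{\Omega(t^2/\log(1/\eta))}$, which matches our exponent for every fixed $\eta$.

The algorithm runs a separate online learner on every Gaussian circle. Although these learners need not agree with one another, the rank of the true label among their predictions is always close to a polynomial of degree $O(t^2)$. It can therefore be learned from corrupted data.

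## 1 Introduction

A main success of algorithmic robust statistics is that a constant fraction of adversarial outliers can often be tolerated at polynomial cost. Klivans, Kothari and Meka [KKM18] proved this for least-squares regression under certifiably hypercontractive distributions. They also extended their algorithm to polynomials of degree $t$, with running time $d^{O(t)}$.

The fraction of outliers that their algorithm tolerates is inversely related to the hypercontractivity constant. For degree-$t$ polynomials this constant is $2^{\Theta(t)}$ even under the Gaussian distribution, so the guarantee requires $\eta\le 2^{-\Omega(t)}$. No such restriction is needed statistically, since two distinct polynomials agree only on a null set. In this paper we ask how the running time must depend on the degree if, say, one percent of the data is corrupted. We show that the degree gets squared.

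### 1.1 Outlier-Robust Polynomial Regression

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathbb R$ whose marginal on examples is $\gamma=N(0,I_d)$. Write $\mathrm{err}_{\mathcal D}(p)=\mathbb E_{\mathcal D}(p(x)-y)^2$, and let $\mathrm{opt}(\mathcal D)$ be its minimum over polynomials of degree at most $t$.

**Definition 1.1 ($\eta$-Corrupted Samples).** Draw $X=((x_i,y_i))_{i\le n}$ i.i.d. from $\mathcal D$. An $\eta$-corruption of $X$ is any sequence $U=((u_i,v_i))_{i\le n}$, chosen with knowledge of $X$, that differs from $X$ in at most $\eta n$ positions.

### 1.2 Statement of Results

**Theorem 1.2.** Let $\eta<1/2$ and $\mathbb E_{\mathcal D}y^2\le M^2$. There is an algorithm with sample size and running time
$$(dt)^{O(t^2)}\cdot\mathrm{poly}\Big(\tfrac1{1-2\eta},\ \log(2+M^2/\varepsilon)\Big)$$
that, given an $\eta$-corrupted sample, outputs with probability at least $0.9$ a polynomial $\hat p$ of degree at most $t$ such that
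$$\mathrm{err}_{\mathcal D}(\hat p)\le\Big(\frac{t}{1-2\eta}\Big)^{O(t)}\mathrm{opt}(\mathcal D)+\varepsilon .$$

In the realizable case the error is at most $\varepsilon$. In the noisy case, a factor $t^{\Omega(t)}$ is statistically necessary for every fixed $\eta$ (Lemma 6.1).

Our second result shows that the exponent cannot be improved by statistical query (SQ) algorithms. Such an algorithm asks for expectations of functions $\chi(x,y)\in[-1,1]$ and receives them up to an additive tolerance.

**Theorem 1.3.** There are constants $c,C>0$ such that the following holds for $t\ge C$, $e^{-ct}\le\eta\le1/2$ and $d\ge t^C$. Consider an SQ algorithm with access to a distribution within total variation distance $\eta$ of $(x,p(x))$, where $x\sim\gamma$ and $\deg p\le t$. Suppose that, for every such input, it outputs with probability $2/3$ a function $\hat p$ with $\mathbb E_\gamma(\hat p-p)^2\le\mathrm{Var}(p)/4$. Then it makes $\Omega(\exp(d^{1/3}))$ queries or uses tolerance at most $d^{-ct^2/\log(1/\eta)}$.

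So among SQ algorithms, complexity $d^{O(t)}$ is possible only when $\eta\le2^{-\Omega(t)}$, the regime of [KKM18].

**List decoding.** Theorem 1.2 follows from a stronger result, Theorem 5.1. If only an $\alpha$ fraction of the sample survives, we find a list of $\mathrm{poly}(1/\alpha)$ polynomials, one of which is close to the target. The exponent is $\mathrm{poly}(1/\alpha)\cdot t^2$.

**Limitations.** We assume that the Gaussian marginal is known, and we have not optimized constants. When $\eta$ tends to zero with $t$, our two exponents differ by a factor of $\log(1/\eta)$. We leave that gap open.

### 1.3 Our Approach

Threshold functions of a degree-$t$ polynomial $p$ are close to polynomials of degree $O(t^2)$ [Kan11], so coarse information about $p$ can be learned in time $d^{O(t^2)}$. Recovering $p$ needs much more. A polynomial of norm one can be as small as $t^{-\Omega(t)}$ on 99% of the space.

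One would like to subtract the current hypothesis and repeat. But that hypothesis no longer has degree $t$, so the required degree grows in every round. Replacing the hypothesis by a polynomial of degree $t$ is again a robust regression problem.

**Part One: Ranks have low degree.** On a circle $\theta\mapsto a\cos\theta+b\sin\theta$, the target is a trigonometric polynomial with $2t+1$ coefficients. Let every circle hold its own guess. The circles through a point $x$ then give a distribution of predictions for $p(x)$, and we let $F(x)$ be the quantile of $p(x)$ in that distribution.

Each guess crosses $p$ at most $2t$ times. We show that this alone makes $F$ close to a polynomial of degree $O(t^2)$. The bound does not depend on how the guesses were formed or how accurate they already are.

**Part Two: From ranks to values.** The rank of the true label among $K$ sampled predictions can therefore be guessed from $x$ with probability about $1/\sqrt K$. The rank of a fresh prediction is uniform, so it can be guessed only with probability $1/(K+1)$. We learn such a guessing rule from the corrupted sample and use it to reward an online learner on each circle. The regret bound forces the predictions to land very near $p(x)$ with constant probability.

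**Part Three: From values to coefficients.** We now have an oracle that is accurate with constant probability and can be queried anywhere. Local list decoding turns it into a polynomial of degree $t$. This halves the error, and we repeat.

### 1.4 Related Work

Later work on hypercontractive regression improved the error rates [BP21, ZJS22] and the certificates [HT26]. Applied to polynomials, these results still need $\eta\le2^{-\Omega(t)}$. A constant fraction of randomly placed label outliers can be handled in one variable [KKP17], and in several variables at a cost exponential in their number [ABBGK24]. Work on Boolean labels under contamination [DKKLZ24, KSTV25, KSTV26] bounds classification error, which does not give high-precision recovery. List decoding for $t=1$ is due to [KKK19, RY20], and we borrow their use of minimum-norm weights.

Several other ingredients have known sources:

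- Counting sign changes on Gaussian circles is due to Kane [Kan11].
- Lemma 3.2 is a Gaussian analogue of velocity averaging in kinetic theory [GLPS88].
- Improving a predictor until it passes a family of tests is standard (see [TTV09]).
- Section 4 adapts the decoder of Sudan, Trevisan and Vadhan [STV01] to the reals.

The lower bound uses the hidden-direction method of [DKS17]. As in [DKRS23], our instances are singular with respect to the Gaussian. The labels imitate the periodic neuron of [SZB21]. An exponent $t^2$ was previously shown for agnostically learning polynomial threshold functions [DKPZ21]. Here the uncorrupted labels are exact values of the polynomial.

## 2 Preliminaries and Notation

### 2.1 Notation

We assume $d,t\ge2$. We work with real arithmetic and treat convex programs as exactly solvable. The letters $c,C$ denote absolute constants.

We write $\|f\|$ for the $L^2(\gamma)$ norm. The parts of the Hermite expansion of $f$ of degree at most $m$ and above $m$ are $f^{\le m}$ and $f^{>m}$. The noise operator $T_\rho f(x)=\mathbb E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}z)$ multiplies the degree-$j$ part by $\rho^j$.

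A *circle* is a map $\mathsf c(\theta)=a\cos\theta+b\sin\theta$. It is a *Gaussian circle* if $a,b\sim\gamma$ are independent. The law of a Gaussian circle is invariant under shifts of $\theta$, and $\mathsf c(\theta),\mathsf c(\theta')$ are standard Gaussians with correlation $\cos(\theta-\theta')$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $t$. If $\deg p\le t$, then $p\circ\mathsf c\in\mathcal T$.

### 2.2 Standard Facts

**Fact 2.1 (Hypercontractivity; see [O'D14]).** For $k\ge2$ and $0\le\rho\le(k-1)^{-1/2}$, we have $\|T_\rho f\|_k\le\|f\|$. If $\deg r\le t$, then $\|r\|_k\le(k-1)^{t/2}\|r\|$.

**Fact 2.2 ([CW01]).** If $r\neq0$ has degree at most $t$, then $\Pr_\gamma[|r|\le s\|r\|]\le Cts^{1/t}$.

**Fact 2.3 (Interpolation).** If $q\in\mathcal T$ satisfies $|q|\le\delta$ at $2t+1$ angles with pairwise circular distance at least $\Delta$, then $\|q\|_\infty\le(2t+1)(\pi/\Delta)^{2t}\delta$.

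This follows from the Lagrange basis $\prod_{k\ne j}\sin\frac{\theta-\theta_k}2\big/\sin\frac{\theta_j-\theta_k}2$.

**Fact 2.4 (Hedge; see [CL06, Theorem 2.2]).** Consider $N$ experts and any $T$ reward vectors in $[-A,A]^N$. The total reward of the exponential weights algorithm is at least that of the best expert minus $A\sqrt{2T\ln N}$.

## 3 Ranks Have Low Degree

This section contains the observation behind the algorithm. Fix a polynomial $p$ of degree at most $t$.

**Definition 3.1 (Circle Predictors).** A *circle predictor* $Q$ is a randomized rule that assigns to each circle $\mathsf c$ some $q\in\mathcal T$. To predict at $x$:

1. Draw $z\sim\gamma$ and a uniform angle $\theta$.
2. Apply the rule to the circle $\mathsf c(\phi)=x\cos(\phi-\theta)+z\sin(\phi-\theta)$.
3. Output $Q(x)=q(\theta)$.

The *quantile function* of $Q$ is $F(x)=\Pr[Q(x)<p(x)]$.

If $x\sim\gamma$, then $\mathsf c$ is a Gaussian circle, $\theta$ is independent of $(\mathsf c,q)$, and $x=\mathsf c(\theta)$.

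**Lemma 3.2 (Averaging over Circles).** For every circle predictor and every real $k\ge1$, we have $\|F^{>k}\|\le3(t^2/k)^{1/8}$.

*Proof.* Put $G=F^{>k}$ and $I(\theta)=\mathbf 1\{q(\theta)<p(\mathsf c(\theta))\}$. Let $s$ be uniform in $[0,h]$, where $h\le1$. Since $\theta+s$ is also a uniform angle,
$$\|G\|^2=\mathbb E[I(\theta+s)G(\mathsf c(\theta+s))]=\mathbb E[(I(\theta+s)-I(\theta))\,G(\mathsf c(\theta+s))]+\mathbb E[I(\theta)\,\bar G],$$
where $\bar G=\mathbb E_sG(\mathsf c(\theta+s))$.

Because $p\circ\mathsf c-q\in\mathcal T$, it is either identically zero or has at most $2t$ zeros. Hence $\Pr[I(\theta+s)\ne I(\theta)]\le th$. By Cauchy–Schwarz, the first term is at most $\sqrt{th}\,\|G\|$.

For the second term, let $G_j$ be the degree-$j$ part of $G$, and let $s'$ be an independent copy of $s$. Using $0\le\cos u\le e^{-u^2/2}$ for $|u|\le1$,
$$\mathbb E\bar G^2=\sum_{j>k}\|G_j\|^2\,\mathbb E\cos^j(s-s')\le\frac{\sqrt{2\pi}}{h\sqrt k}\|G\|^2 .$$
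Thus $\|G\|\le\sqrt{th}+(3/(h\sqrt k))^{1/2}$. Take $h=(t\sqrt k)^{-1/2}$. ∎

**Corollary 3.3.** Suppose $\varphi:[0,1]\to[0,1]$ satisfies $(\varphi(s)-\varphi(s'))^2\le K|s-s'|$. Then for $m\ge t^2$,
$$\|\varphi(F)^{>m}\|^2\le5K(t^2/m)^{1/16}.$$

*Proof.* Let $x,x'$ be Gaussians with correlation $\rho=1-1/m$. For every $f$,
$$\mathbb E(f(x)-f(x'))^2=2\sum_j(1-\rho^j)\|f_j\|^2\ge\|f^{>m}\|^2 .$$
With $k=t\sqrt m$, Lemma 3.2 gives
$$\mathbb E(F(x)-F(x'))^2\le2k/m+2\|F^{>k}\|^2\le20(t^2/m)^{1/8}.$$
Therefore $\|\varphi(F)^{>m}\|^2\le K\,\mathbb E|F(x)-F(x')|\le5K(t^2/m)^{1/16}$. ∎

## 4 Decoding from a Weak Oracle

**Lemma 4.1.** Let $h$ be a randomized oracle with $\Pr_{x\sim\gamma,\,h}[|h(x)-p(x)|\le\delta]\ge\beta$. Using $(dt/\beta)^{O(t)}$ time and oracle calls, one can output a polynomial $\hat p$ of degree at most $t$ such that, with probability at least $\beta/4$,
$$\|\hat p-p\|\le\Lambda\delta,\qquad\text{where }\Lambda=(t/\beta)^{Ct}.$$

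*Proof.* We reduce the failure probability of the oracle twice and then regress.

**Step 1: Failure probability $\zeta=(120t)^{-2}$.** Set $\lambda=\beta\zeta/2$, $L=\lceil16t/\lambda^2\rceil$ and $\theta_j=2\pi j/L$. Let $\Gamma$ be the factor in Fact 2.3 for spacing $2\pi/L$.

Draw $z\sim\gamma$ and $a_0=h(z)$ once, as advice. On input $x$, let $\mathsf c(\theta)=z\cos\theta+x\sin\theta$ and query $a_j=h(\mathsf c(\theta_j))$ for $0<j<L$. For $q\in\mathcal T$ define
$$S(q)=\{j:|q(\theta_j)-a_j|\le\delta\}.$$
Call $q$ *plausible* if $|S(q)|\ge\lambda L$. The new oracle $h_1$ finds a plausible $q$ with $0\in S(q)$ and returns $q(\pi/2)$, or returns $0$ if there is none. The search takes time $L^{O(t)}$, because it suffices to try the solutions of $2t+1$ equations $q(\theta_j)=a_j\pm\delta$.

Write $q^*=p\circ\mathsf c$, and call $q$ *far* if $\|q-q^*\|_\infty>4\Gamma^2\delta$. If $q^*$ is not plausible, let $B=S(q^*)$. Otherwise let $B$ be the union of $S(q^*)\cap S(q)$ over all far plausible $q$. If $0\in S(q^*)\setminus B$, then $|h_1(x)-p(x)|\le4\Gamma^2\delta$.

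We claim that $|B|\le\lambda L$. This is clear in the first case. In the second, take a maximal family $q_1,\dots,q_s$ of far plausible polynomials whose sets $S(q_i)$ pairwise share at most $2t$ indices. Any $\lceil2/\lambda\rceil$ such sets would cover at least $2L-9t/\lambda^2>L$ indices, so $s\le2/\lambda$.

By maximality and Fact 2.3, every far plausible $q$ is uniformly within $2\Gamma\delta$ of some $q_i$. So every $j\in B$ satisfies $|q_i-q^*|(\theta_j)\le4\Gamma\delta$ for some $i$. Since $q_i$ is far, Fact 2.3 allows at most $2t$ such $j$ for each $i$. Hence $|B|\le4t/\lambda\le\lambda L$.

When $x\sim\gamma$ and the advice is random, the experiment is invariant under cyclic shifts of $j$. Thus $\Pr[0\in B]\le\lambda$, while $\Pr[0\in S(q^*)]\ge\beta$. The second event depends only on the advice. By Markov's inequality, with probability at least $\beta/2$ the advice satisfies $0\in S(q^*)$ and $\Pr[0\in B\mid\text{advice}]\le\zeta$. Fix such advice.

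**Step 2: Failure probability $2\cdot10^{-k}$, where $k=t+5$.** On input $x$, draw a fresh $z\sim\gamma$. Query $h_1$ at $z\cos\phi_j+x\sin\phi_j$, where $\phi_j=j/(2t\sqrt k)$ for $0\le j\le2t$. Interpolate in $\mathcal T$ and evaluate at $\pi/2$. If no query fails, Fact 2.3 bounds the error by $\delta_2=(t/\beta)^{O(t)}\delta$.

Let $b(x)$ be the failure probability of $h_1$ at $x$. The probability that some query fails is at most $b'(x)=\sum_jT_{\sin\phi_j}b(x)$. By Fact 2.1, $\|b'\|_k\le3t\sqrt\zeta=1/40$, so $\Pr_x[b'(x)>1/4]\le10^{-k}$. Let $h_2(x)$ be the median of $O(k)$ independent trials. It has the stated failure probability.

**Step 3: Regression.** Draw $d^{O(t)}$ fresh Gaussian points and label them with $h_2$. Let $\hat p$ minimize the sum of absolute residuals.

Write $\widehat{\mathbb E}$ for the empirical mean. Apply Chebyshev's inequality to the moment tensors of the Hermite basis, using Fact 2.1. With probability $0.9$, every $r$ of degree at most $t$ satisfies
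$$\tfrac12\|r\|^2\le\widehat{\mathbb E}r^2\le2\|r\|^2,\qquad\widehat{\mathbb E}r^4\le2\cdot9^t\|r\|^4 .$$
Hölder's inequality then gives $\widehat{\mathbb E}|r|\ge3^{-t}\|r\|/4$. Also with probability $0.9$, the oracle fails on at most a $20\cdot10^{-k}$ fraction of the points. In that case Cauchy–Schwarz gives $\widehat{\mathbb E}|r|\mathbf 1_{\rm fail}\le3^{-t}\|r\|/16$.

For $r=\hat p-p$, optimality of $\hat p$ implies $\widehat{\mathbb E}|r|\le2\delta_2+2\widehat{\mathbb E}|r|\mathbf 1_{\rm fail}$. Hence $\|r\|\le16\cdot3^t\delta_2$. ∎

## 5 Algorithm

We use the following notation throughout this section.

1. The inlier fraction is $\alpha\in(0,1]$, and we assume $\alpha n$ is an integer. For a small absolute constant $c_0$, set
$$K=\lceil10^6\alpha^{-10}\rceil,\quad\kappa=c_0/K^2,\quad\beta=\kappa^4,\quad m=\lceil(5K/\kappa^2)^{16}\rceil\,t^2 .$$
Let $\Lambda$ be given by Lemma 4.1 for this $\beta$.
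2. $H(x)\in\mathbb R^D$ lists the orthonormal Hermite polynomials of degree at most $m$, so $D\le(d+1)^m$. We put $V(x)=H(x)H(x)^\top$.
3. $z_1,\dots,z_n\sim\gamma$ are synthetic points, drawn once by the algorithm.
4. The *rank* of a number $y$ at $x$ under a predictor $Q$ is the number of values below $y$ among $K$ independent draws of $Q(x)$.
5. $b_\ell(s)=\Pr[\mathrm{Bin}(K,s)=\ell]$. The laws $\mathrm{Bin}(K,s)$ and $\mathrm{Bin}(K,s')$ are within total variation distance $K|s-s'|$. So Corollary 3.3 applies to both $b_\ell$ and $\sqrt{b_\ell}$.

### 5.1 List-Decodable Polynomial Regression

**Theorem 5.1.** Fix $\sigma>0$ and a polynomial $p$ of degree at most $t$ with $\|p\|\le R_0$. Let $x_1,\dots,x_n\sim\gamma$ be independent, where
$$n\ge n_0=(dt)^{\mathrm{poly}(1/\alpha)\,t^2}\cdot\mathrm{polylog}(2+R_0/\sigma).$$
Let $U$ be chosen adversarially, subject to there being a set $G$ of $\alpha n$ indices with $u_i=x_i$ and $|v_i-p(x_i)|\le\sigma$.

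Given $U,\alpha,\sigma,R_0$, there is a $\mathrm{poly}(n)$-time algorithm that outputs $\mathrm{poly}(1/\alpha)$ polynomials of degree at most $t$. With probability at least $0.95$, one of them satisfies $\|\hat p-p\|\le(t/\alpha)^{O(t)}\sigma$.

The algorithm works in phases. A phase receives a radius $R$ and a list $\mathcal L$ containing a polynomial within distance $R$ of $p$. It sets $\delta=R/(8\Lambda)$.

The *experts* on a circle $\mathsf c$ are the functions $\hat p\circ\mathsf c+q$, where $\hat p\in\mathcal L$ and $q\in\mathcal T$. The coefficients of $q$ range over the multiples of $\delta/(2t+1)$ in $[-2R/\kappa,2R/\kappa]$. Let $N$ be the number of pairs $(\hat p,q)$, and put $T=\lceil2\kappa^{-4}\ln N\rceil$.

The phase has $T$ rounds. Round $j$ produces functions $g^j_0,\dots,g^j_K:\mathbb R^d\to[-1/\kappa,1/\kappa]$. The functions from the rounds before $j$ define a circle predictor $Q_j$ recursively.

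> **The rule $Q_j$ on a circle $\mathsf c$.** Run Hedge, tuned for $T$ rounds, for rounds $i=1,\dots,j-1$. In round $i$:
>
> 1. Draw a uniform angle $\theta$ and a uniform $\xi\in[-\delta,\delta]$. Put $x=\mathsf c(\theta)$.
> 2. Draw $K$ independent predictions $Q_i(x)$.
> 3. Give each expert $e$ the reward $g^i_\ell(x)$, where $\ell$ is the rank of $e(\theta)+\xi$ among these predictions.
>
> Then draw an expert $e$ from the current weights and a fresh uniform $\xi\in[-\delta,\delta]$. Return $e+\xi\in\mathcal T$.

> **Algorithm 5.2 (One Phase).**
>
> **Given:** the corrupted sample $U$, a list $\mathcal L$, and a radius $R$.
>
> **Operation:** For $j=1,\dots,T$:
>
> 1. For each $i\le n$, independently draw the rank $r_i$ of $v_i$ at $u_i$ under $Q_j$.
> 2. Minimize $\sum_iw_i^2$ over $w\in[0,1]^n$ and $w'\in[0,1]^{n\times(K+1)}$, subject to $\sum_iw_i=\alpha n$ and
> $$\Big\|\frac1n\sum_{i:\,r_i=\ell}w_iV(u_i)-\frac1n\sum_{i}w'_{i\ell}V(z_i)\Big\|_F\le\kappa\qquad(0\le\ell\le K).\tag{5.1}$$
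> 3. Form the polynomials $\tilde g_\ell(x)=\frac1n\sum_iw'_{i\ell}\langle H(z_i),H(x)\rangle$. Round their Hermite coefficients to multiples of $\kappa/D$. Clip their values to $[-1/\kappa,1/\kappa]$ to obtain $g^j_\ell$.
>
> Let $h(x)=Q_j(x)$, with a fresh uniform $j\le T$ on each call. Run the decoder of Lemma 4.1 on $h$ several times, with accuracy parameter $2\delta$.
>
> **Output:** the decoded polynomials, with Hermite coefficients rounded to multiples of $\sigma/D$. Any polynomial of norm above $2R_0$ is replaced by $0$.

Constraint (5.1) says that the retained points of each rank have the same low moments as some part of a true Gaussian sample.

### 5.2 Analysis of the Algorithm

For a given round, let $F$ be the quantile function of $Q_j$, and put
$$a(x)=\Pr[|Q_j(x)-p(x)|\le2\delta].$$
Call the round *successful* if $\mathbb E_\gamma a>\kappa^2$. We will use the following observation twice.

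$(\ast)$ If $|y-p(x)|\le2\delta$, then the law of the rank of $y$ at $x$ is within total variation distance $Ka(x)$ of $\mathrm{Bin}(K,F(x))$.

The analysis rests on three lemmas. Constants in $O(\cdot)$ are absolute.

**Lemma 5.3 (Bounding the generalization error).** With probability $0.99$ over the $x_i$ and $z_i$, the following hold for every predictor that the algorithm can construct.

1. For each $w\in[0,1]^n$ there is $w'\in[0,1]^n$ with $\|\frac1n\sum_iw_iV(x_i)-\frac1n\sum_iw'_iV(z_i)\|_F\le\kappa$.
2. $\frac1n\sum_iV(z_i)\preceq2I$ and $\frac1n\sum_ia(x_i)\le\mathbb Ea+\kappa^2$.
3. If $f=b_\ell(F)$ or $f=\sqrt{b_\ell(F)}$, then the mean of $(f-f^{\le m})^2$ over the $x_i$ is at most $5\kappa^2$. The same holds over the $z_i$.

**Lemma 5.4 (Predicting the rank).** Assume the event of Lemma 5.3 and $\sigma\le\delta$. In each round, except with probability $\exp(-\alpha^4n/8)$:

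1. $\sum_\ell\mathbb E_\gamma g^j_\ell\le1+O(K\kappa)$.
2. If the round is not successful, then $\sum_\ell\mathbb E_\gamma[g^j_\ell\,b_\ell(F)]\ge4/K-O(K\kappa)$.

**Lemma 5.5 (From ranks to values).** Suppose $\mathcal L$ contains a polynomial within distance $R$ of $p$, and the conclusions of Lemma 5.4 hold in all $T$ rounds. Then $\Pr_{x\sim\gamma,\,h}[|h(x)-p(x)|\le2\delta]\ge\beta$.

We first derive the theorems from these lemmas.

*Proof of Theorem 5.1.* Start with $\mathcal L=\{0\}$ and $R=R_0$. While $R\ge8\Lambda\sigma$, run a phase and halve $R$. There are $J=O(\log(2+R_0/\sigma))$ phases.

By Lemmas 5.5 and 4.1, each run of the decoder has probability at least $\beta/4$ of returning a polynomial within $2\Lambda\delta=R/4$ of $p$. Rounding adds at most $\sigma\le R/4$. Use $O(\beta^{-1}\log(2J))$ runs in each phase, and $O(1/\beta)$ runs in the last one. A union bound shows that all phases succeed with probability at least $0.95$. The final error is at most $8\Lambda\sigma$.

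The size of a phase's output does not depend on the size of its input list, so the lists do not grow.

It remains to bound the cost of a prediction. One call to $Q_j$ makes $K$ calls to each earlier $Q_i$, so it costs at most $(K+2)^T\mathrm{poly}(D,N,T)$. Moreover,
$$\ln N\le\ln|\mathcal L|+O\big(t\log(t\Lambda/\kappa)\big)=\ln|\mathcal L|+O\big(t^2\log(t/\alpha)\big).$$
The cost is therefore $(dt)^{\mathrm{poly}(1/\alpha)t^2}\mathrm{poly}(J)$. ∎

*Proof of Theorem 1.2.* Let $p$ be the optimal polynomial, so that $\|p\|\le M$. Put $\nu=(1-2\eta)/8$ and $\sigma_0=\sqrt\varepsilon\,(\nu/t)^{Ct}$. Run Theorem 5.1 with $\alpha=1/2$ for $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$, ending at the first value above $M/\sqrt\nu$. From all the lists, output the polynomial $\hat p$ whose $(n/2)$-th smallest absolute residual on $U$ is least.

Consider the first $\sigma$ in the sequence with $\sigma\ge\sqrt{\mathrm{opt}(\mathcal D)/\nu}$. By the Markov and Hoeffding inequalities, with probability $0.99$ the set $G'$ of uncorrupted indices with $|y_i-p(x_i)|\le\sigma$ has size at least
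$$(1-\eta-2\nu)n=(\tfrac12+2\nu)n.$$
By the VC theorem, with probability $0.99$ every set $\{|r|\le s\}$ with $\deg r\le t$ has empirical measure under the $x_i$ within $\nu$ of its Gaussian measure.

By Theorem 5.1, some candidate $\tilde p$ has $\|\tilde p-p\|\le t^{O(t)}\sigma$. Its residual is at most $s=\sigma+\|\tilde p-p\|/\sqrt\nu$ on all but $2\nu n$ points of $G'$. Hence $\hat p$ also has residual at most $s$ on at least $n/2$ points, and at least $2\nu n$ of those lie in $G'$.

It follows that $\Pr_\gamma[|\hat p-p|\le s+\sigma]\ge\nu$. Fact 2.2 gives $\|\hat p-p\|\le(t/\nu)^{O(t)}\sigma$. To finish, use $\mathrm{err}_{\mathcal D}(\hat p)=\mathrm{opt}(\mathcal D)+\|\hat p-p\|^2$ and $\sigma\le\sigma_0+2\sqrt{\mathrm{opt}(\mathcal D)/\nu}$. ∎

#### 5.2.1 Predicting the Rank

*Proof of Lemma 5.4.* Apply Lemma 5.3(1) to the indicator of each set $\{i\in G:r_i=\ell\}$. This shows that $w=\mathbf 1_G$ is feasible. The feasible vectors $w$ form a convex set, so the minimum-norm solution satisfies
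$$\sum_{i\in G}w_i\ge\sum_iw_i^2\ge\alpha^2n.\tag{5.2}$$

By Lemma 5.3(2) and Cauchy–Schwarz, $\|\tilde g_\ell\|\le2$. Rounding and clipping therefore change $\tilde g_\ell$ by $O(\kappa)$ in $L^1(\gamma)$, so it suffices to prove both claims for $\tilde g_\ell$.

We have $\mathbb E\tilde g_\ell=\frac1n\sum_iw'_{i\ell}$. One entry of $V$ is the constant $1$, so (5.1) gives $\sum_\ell\mathbb E\tilde g_\ell\le\alpha+(K+1)\kappa$. This is the first claim.

For the second claim, put $f_\ell=b_\ell(F)$ and $s_\ell=(\sqrt{f_\ell})^{\le m}$. By Lemma 5.3(3) and Cauchy–Schwarz, both $|f_\ell-f_\ell^{\le m}|$ and $|f_\ell-s_\ell^2|$ have mean $O(\kappa)$ over the $x_i$ and over the $z_i$. Hence
$$\begin{aligned}
\mathbb E_\gamma[\tilde g_\ell f_\ell]&=\frac1n\sum_iw'_{i\ell}f_\ell^{\le m}(z_i)\\
&\ge\frac1n\sum_iw'_{i\ell}\,s_\ell(z_i)^2-O(\kappa)\\
&\ge\frac1n\sum_{i:\,r_i=\ell}w_i\,s_\ell(u_i)^2-O(\kappa)\\
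&\ge\frac1n\sum_{i\in G:\,r_i=\ell}w_if_\ell(x_i)-O(\kappa).
\end{aligned}\tag{5.3}$$
The third line uses (5.1) and $\|s_\ell\|\le1$. The fourth drops the outliers, whose terms are nonnegative.

Call $i\in G$ *atypical* if $b_{r_i}(F(x_i))<8/(\alpha^2K)$. A variable $r\sim\mathrm{Bin}(K,s)$ lies within $2\sqrt K/\alpha$ of its mean except with probability $\alpha^2/16$. That interval contains at most $6\sqrt K/\alpha$ integers. Therefore
$$\Pr\Big[b_r(s)<\frac8{\alpha^2K}\Big]\le\frac{\alpha^2}{16}+\frac{48}{\alpha^3\sqrt K}\le\frac{\alpha^2}8 .$$

Now suppose the round is not successful. By $(\ast)$ and Lemma 5.3(2), the expected number of atypical indices is at most $(\alpha^2/8+2K\kappa^2)n\le\alpha^2n/4$. The ranks are independent given the past. By Hoeffding's inequality, there are at most $\alpha^2n/2$ atypical indices, except with the stated probability.

By (5.2), the remaining indices of $G$ carry weight at least $\alpha^2n/2$. Summing (5.3) over $\ell$ gives
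$$\sum_\ell\mathbb E_\gamma[\tilde g_\ell f_\ell]\ge\frac{\alpha^2}2\cdot\frac8{\alpha^2K}-O(K\kappa)=\frac4K-O(K\kappa).\qquad∎$$

#### 5.2.2 From Ranks to Values

*Proof of Lemma 5.5.* Fix all the functions $g^j_\ell$, and run the learner for all $T$ rounds on a fresh Gaussian circle $\mathsf c$. We compare its expected reward with that of one expert.

*The learner.* In round $j$, the point $x=\mathsf c(\theta)$ is Gaussian. Draw $e$ from the learner's current weights. Then $(\mathsf c,\theta,e,\xi)$ has the same joint law as in the definition of $Q_j(x)$. So, given $x$, the value $e(\theta)+\xi$ is one more independent draw of $Q_j(x)$.

This law has no atoms because of $\xi$. The rank of $e(\theta)+\xi$ is therefore uniform on $\{0,\dots,K\}$, given $x$. By Lemma 5.4(1), the learner's expected reward is
$$\frac1{K+1}\sum_\ell\mathbb Eg^j_\ell\le\frac1K+O(\kappa).$$

*The expert.* Let $\hat p\in\mathcal L$ satisfy $\|p-\hat p\|\le R$. With probability at least $1-\kappa^2$, the mean square of $(p-\hat p)\circ\mathsf c$ over the circle is at most $R^2/\kappa^2$. Its coefficients are then at most $2R/\kappa$ in absolute value. So some expert $e^*$, depending only on $\mathsf c$, is uniformly within $\delta$ of $p\circ\mathsf c$. On the other circles, choose $e^*$ arbitrarily.

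By $(\ast)$ and Lemma 5.4(2), the expected reward of $e^*$ in an unsuccessful round is at least
$$\sum_\ell\mathbb E[g^j_\ell\,b_\ell(F)]-\frac2\kappa\big(K\,\mathbb Ea+\kappa^2\big)\ge\frac4K-O(K\kappa).$$
In every round its reward is at least $-1/\kappa$.

Suppose at most $\kappa^2T$ rounds are successful. Then $e^*$ earns at least $4/K-O(K\kappa)$ per round in expectation. By Fact 2.4 and the choice of $T$, the regret per round is at most $\kappa$. This gives $3/K\le O(K\kappa)=O(c_0/K)$, which is false for small $c_0$.

So more than a $\kappa^2$ fraction of the rounds have $\mathbb Ea>\kappa^2$. Thus $h$ is accurate with probability at least $\kappa^4=\beta$. ∎

#### 5.2.3 Bounding the Generalization Error

*Proof of Lemma 5.3.* By Fact 2.1, $\mathbb E\|V\|_F^2\le9^mD^2$.

For part (1), the convex set $\{\frac1n\sum_iw_iV(x_i):w\in[0,1]^n\}$ has support function $A\mapsto\frac1n\sum_i\langle A,V(x_i)\rangle_+$. Its Hausdorff distance from the corresponding set for the $z_i$ is therefore
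$$\sup_{\|A\|_F\le1}\Big|\frac1n\sum_i\langle A,V(x_i)\rangle_+-\frac1n\sum_i\langle A,V(z_i)\rangle_+\Big| .$$
By symmetrization and the contraction inequality [LT91, Theorem 4.12], this has expectation $O(3^mD/\sqrt n)$. Markov's inequality gives (1).

Chebyshev's inequality shows that both empirical means of $V$ are within $\kappa^2$ of $I$ in Frobenius norm. This gives the first half of (2).

Next, a predictor is determined by the phase number, the list $\mathcal L$, and the coefficients of the earlier functions $g^j_\ell$. These lie in bounded grids that do not depend on the sample. Since $p$ is fixed, all possible functions $a$, $b_\ell(F)$ and $\sqrt{b_\ell(F)}$ belong to a fixed family $\mathcal F$ of $[0,1]$-valued functions with
$$\log|\mathcal F|\le\mathrm{poly}\big(D,t,1/\alpha,\log(2+R_0/\sigma)\big).$$

By Hoeffding's inequality and a union bound, the empirical means of $f$ and $f^2$ are within $\kappa^2$ of their expectations for all $f\in\mathcal F$. This completes (2).

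The same bound holds for the vectors $fH$ in Euclidean norm. Indeed, points with $\|H\|_2>B$ contribute at most $2D/B$ to either the empirical or the true mean. Take $B=8D/\kappa^2$ and apply Hoeffding's inequality coordinatewise to the rest.

Finally, write $f^{\le m}=\langle\hat f,H\rangle$, where $\|\hat f\|_2\le1$. Then
$$(f-f^{\le m})^2=f^2-2\langle\hat f,fH\rangle+\hat f^\top V\hat f .$$
Its empirical mean is therefore at most $\|f^{>m}\|^2+4\kappa^2$. For the functions in part (3), Corollary 3.3 and the choice of $m$ give $\|f^{>m}\|^2\le\kappa^2$. ∎

## 6 Limits of Outlier-Robust Polynomial Regression

### Necessity of the Approximation Factor

**Lemma 6.1.** For fixed $\eta>0$ and large $t$, no estimator can guarantee error $t^{o(t)}(\mathrm{opt}(\mathcal D)+1)$ with probability $0.9$ from $\eta$-corrupted samples.

*Proof.* Choose $R$ with $\Pr[|x_1|>R]=\eta/10$. Let $P(z)$ be the degree-$t$ Chebyshev polynomial evaluated at $z/R$. Let $\mathcal D_\pm$ have labels $\pm P(x_1)\mathbf 1\{|x_1|>R\}$. Both distributions have $\mathrm{opt}\le1$. Under either one, with probability at least $0.9$ the adversary can set every label to zero.

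For any hypothesis, the average of its errors on $\mathcal D_+$ and $\mathcal D_-$ is at least $\|P\|^2-1$. The top Hermite coefficient gives $\|P\|^2\ge4^{t-1}R^{-2t}\,t!=t^{\Omega(t)}$. ∎

### Necessity of the Exponent

We now prove Theorem 1.3. After rescaling $\eta$ by a constant, we may assume $\eta\le1/100$ and allow total variation distance $O(\eta)$. Set
$$R=\sqrt{2\ln(1/\eta)},\qquad\omega=\frac t{10R},\qquad k=\lfloor\omega^2/100\rfloor .$$
For small $c$, the condition $\eta\ge e^{-ct}$ implies $k\ge2\ln(1/\eta)$ and $te^{-t/2}\le\eta^2/300$.

Let $P$ be the degree-$t$ Taylor polynomial of $\cos\omega z$. Since $(t/10)^t/t!\le e^{-t}$,
$$|P(z)-\cos\omega z|\le e^{-t},\qquad|P'(z)+\omega\sin\omega z|\le\omega e^{-t}\qquad(|z|\le R).\tag{6.1}$$

Below, $\gamma(z)$ is the one-dimensional Gaussian density and $h_j$ is the normalized Hermite polynomial of degree $j$. For $\phi\in[\eta,\pi-\eta]$, define the atomic measure
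$$\nu_\phi=\sum_{|z|\le R,\ P(z)=\cos\phi}\frac{\gamma(z)\sin\phi}{|P'(z)|}\,\delta_z .$$
Put $\nu_\phi=0$ for other $\phi$. By a change of variables, $\nu_\phi(dz)\,d\phi$ is the law of $(z,\arccos P(z))$ restricted to the event
$$E=\{|z|\le R,\ |P(z)|\le\cos\eta\}.$$
Outside $E$, either $|z|>R$ or $\omega z$ is within $2\eta$ of $\pi\mathbb Z$. Hence $\Pr[E]\ge1-O(\eta)$.

**Lemma 6.2.** If $W\ge0$ is a polynomial of degree at most $4k$, then $\pi\int W\,d\nu_\phi\le(1+\eta)\,\mathbb E_\gamma W$.

*Proof.* Normalize so that $\mathbb EW=1$, and put $\psi=W\gamma$. Since $W$ is a sum of squares, Fact 2.1 gives $\|W\|\le3^{2k}$. We also have
$$\mathbb E[h_j(z)e^{i\xi z}]=\frac{(i\xi)^je^{-\xi^2/2}}{\sqrt{j!}},\qquad\sum_{j\le4k}\frac{\xi^{2j}}{j!}\le2^{4k}e^{\xi^2/2}.$$
By Cauchy–Schwarz, $|\hat\psi(\xi)|\le6^{2k}e^{-\xi^2/4}$, which is at most $e^{-\xi^2/8}$ when $|\xi|\ge\omega$. Also $|\hat\psi|\le1$ everywhere. Fourier inversion then gives $|\psi'|\le\omega^2$.

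Let $Z=\{(\pm\phi+2\pi j)/\omega:j\in\mathbb Z\}$. Poisson summation on each of its two progressions gives
$$\frac\pi\omega\sum_{z\in Z}\psi(z)\le1+2\sum_{l\ge1}e^{-l^2\omega^2/8}\le1+\frac\eta4 .$$

On $[0,\pi]$ we have $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. So by (6.1), each atom of $\nu_\phi$ lies within $3e^{-t/2}/\omega$ of a point of $Z$. At all points of $[-R,R]$ that close to $Z$,
$$|P'|\ge\omega(\sin\phi-4e^{-t/2})\ge\frac{\omega\sin\phi}{1+\eta/4}.$$
By Rolle's theorem, distinct atoms correspond to distinct points of $Z$. There are at most $t$ atoms, so
$$\pi\int W\,d\nu_\phi\le\Big(1+\frac\eta4\Big)\Big(1+\frac\eta4+3\pi te^{-t/2}\Big)\le1+\eta.\qquad∎$$

**Lemma 6.3.** For each $\phi\in[0,\pi]$ there is a probability measure $A_\phi\ge\pi(1-2\eta)\nu_\phi$, supported in $[-8\sqrt k,8\sqrt k]$, whose first $2k-1$ moments are those of $N(0,1)$.

*Proof.* Define
$$\mathcal M(W)=\mathbb EW-\pi(1-2\eta)\int W\,d\nu_\phi .$$
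By Lemma 6.2, $\eta\,\mathbb EW\le\mathcal M(W)\le\mathbb EW$ for all nonnegative $W$ of degree at most $4k$. So $\mathcal M$ has a $k$-point Gauss quadrature rule, with positive weights, that is exact up to degree $2k-1$. Add this rule to $\pi(1-2\eta)\nu_\phi$ to obtain $A_\phi$.

Put $B=8\sqrt k$. Since $R\le B$, it remains to locate the nodes of the rule. Each node equals $\mathcal M(zq^2)/\mathcal M(q^2)$ for its Lagrange polynomial $q$, which has degree $k-1$. Scale $q$ so that $\|q\|=1$.

The Hermite recurrence gives $\|zf\|\le2\sqrt{\deg f+1}\,\|f\|$. Hence $\mathbb E[zq^2]\le B/4$ and $\mathbb E[(z/B)^{2k}q^2]\le8^{-k}$. The polynomial $W=(B-z+B(z/B)^{2k})q^2$ is nonnegative, so
$$\mathcal M((B-z)q^2)\ge\eta\,\mathbb EW-B\,8^{-k}\ge B\big(\tfrac34\eta-8^{-k}\big)>0 .$$
Thus every node is below $B$. The same argument with $-z$ in place of $z$ shows that every node is above $-B$. ∎

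*Proof of Theorem 1.3.* For a unit vector $v$, put $p_v(x)=P(\langle v,x\rangle)$. Define $\mathcal D_v$ as follows:

1. Draw $\phi$ uniformly from $[0,\pi]$ and set $y=\cos\phi$.
2. Draw $\langle v,x\rangle$ from $A_\phi$.
3. Draw the component of $x$ in $v^\perp$ from the standard Gaussian.

By Lemma 6.3, $\mathcal D_v$ dominates $1-2\eta$ times the law of $(x,p_v(x))$ restricted to $\langle v,x\rangle\in E$. So it is within total variation distance $O(\eta)$ of that law. Let $\mathcal D_0$ have the same label distribution, with $x\sim\gamma$ independent of the label.

Fix a query $\chi$ and put $\tau=d^{-k/8}$. Let $S$ be the set of $v$ with $\mathbb E_{\mathcal D_v}\chi-\mathbb E_{\mathcal D_0}\chi>\tau$, and let $\mu$ be its uniform measure on the sphere.

For fixed $\phi$, let $a_j=\int h_j\,dA_\phi$. Then $a_j=0$ for $0<j<2k$. Cramér's inequality $|h_j(z)|\le2e^{z^2/4}$ gives $|a_j|\le2e^{16k}$ for all $j$.

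Integrate the conditional law of $x$ given $\phi$ over $v\in S$. The result is a measure of mass $\mu$. Its degree-$j$ Hermite coefficients have squared norm $a_j^2\,\mathbb E[\mathbf 1_S(v)\mathbf 1_S(v')\rho^j]$, where $\rho=\langle v,v'\rangle$ for independent uniform $v,v'$.

The density of $\rho$ is $O(\sqrt d)(1-\rho^2)^{(d-3)/2}$. Splitting at $|\rho|=d^{-1/4}$, the sum of these squared norms over $j\ge1$ is at most
$$4e^{32k}\,\mathbb E\Big[\mathbf 1_S(v)\mathbf 1_S(v')\frac{|\rho|^{2k}}{1-|\rho|}\Big]\le4e^{32k}\big(2\mu^2d^{-k/2}+e^{-c\sqrt d}\big).\tag{6.2}$$

The integrated measure has Gaussian tails, so it is determined by its moments. It therefore has a density in $L^2(\gamma)$ with these Hermite coefficients. Apply Cauchy–Schwarz for each $\phi$ and average over $\phi$. This shows that $\tau^2\mu^2$ is at most the right side of (6.2).

Since $k\le t^2$ and $d\ge t^C$, it follows that $\mu\le\frac12\exp(-d^{1/3})$. The same holds for $-\chi$.

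Now fix the coins of an algorithm that makes at most $\frac1{10}\exp(d^{1/3})$ queries, each of tolerance at least $\tau$. For a $0.9$ fraction of the directions $v$, every query can be answered according to $\mathcal D_0$. The output $\hat p$ is then the same for all these directions.

We have $\|p_v-p_{v'}\|^2\ge2(1-|\rho|)\mathrm{Var}(P)$. So $\hat p$ can be acceptable for both $v$ and $v'$ only if $|\rho|\ge1/2$, which has probability at most $4/d$. The success probability over a uniform $v$ is therefore at most $0.1+2/\sqrt d<2/3$. Finally, $k=\Theta(t^2/\log(1/\eta))$. ∎
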